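\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\eps}{\epsilon}
\newcommand{\tauW}{\tau_{\mathrm{WNI}}}

\title{Arrow's Impossibility Without Unanimity on Few Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel characterized the constitutions on $k \geq 3$ alternatives and $n$ voters that satisfy Transitivity and Independence of Irrelevant Alternatives on all $(k!)^n$ profiles, when individual and social preferences are strict. We ask for the smallest set of profiles such that this characterization holds on every domain containing the set. We show that its size is $(3/2+o(1))4^n$ as $n \to \infty$, uniformly for $3 \leq k \leq 2^{2^{\sqrt n/2}}$. For all $k \geq 3$ and all $n$, its size is within an absolute constant factor of a covering array number. If Weak Non-Imposition is also assumed and $n \geq 2$, the number of profiles needed to force a dictator has order $2^n$, uniformly in $k$.
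\end{abstract}

\section{Introduction}
Arrow's theorem~\cite{Arrow} and its versions without Unanimity~\cite{Wilson,Mossel09} impose their axioms on every possible profile of votes. This paper concerns how many of these profiles are needed.

Let $A$ be a set of $k \geq 3$ alternatives. A {\em ranking} is a linear order on $A$, and a {\em profile} $\sigma = (\sigma(1),\ldots,\sigma(n))$ lists a ranking for each of $n$ voters. A {\em domain} is any set $E$ of profiles, and the {\em full domain} is the set of all profiles. A {\em constitution on $E$} is a map $F$ which, for each $\sigma \in E$ and each pair of alternatives, ranks one of the two strictly above the other. We use the following properties, all relative to $E$.

\begin{itemize}
\item
{\em Transitivity.} The outcome $F(\sigma)$ is a ranking for every $\sigma \in E$.
\item
{\em Independence of Irrelevant Alternatives (IIA).} If each voter compares $a$ and $b$ in the same way in two profiles of $E$, then so does $F$.
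\item
{\em Unanimity.} A comparison shared by all voters is adopted by $F$.
\item
{\em Weak Non-Imposition (WNI).} For all $a \neq b$, some profile of $E$ leads $F$ to rank $a$ above $b$.
\item
{\em Dictator.} There is a voter $i$ such that $F(\sigma)$ is $\sigma(i)$ throughout $E$, or is the reverse of $\sigma(i)$ throughout $E$.
\end{itemize}

Call a constitution on the full domain {\em tiered} if there is a partition of $A$ into tiers $A_1,\ldots,A_r$ with the following properties. Each tier is always ranked above all later tiers. On each tier of size at least three the constitution is a dictator. On each tier of size two it is a non-constant function of the votes on that pair. Building on Wilson~\cite{Wilson}, Mossel~\cite{Mossel09} proved:

\begin{Theorem}[Mossel] \label{thm:mossel}
A constitution on the full domain satisfies IIA and Transitivity if and only if it is tiered. In particular, if it also satisfies WNI then it is a dictator.
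\end{Theorem}

Such a statement can hold on a small domain for trivial reasons, for instance when the domain is a single profile. Following the approach of Fishburn and Kelly~\cite{FK} to Arrow's theorem, we require it to survive the addition of any further profiles.

We say that a set $D$ of profiles is {\em forcing} if, on every domain $E \supseteq D$, the constitutions satisfying IIA and Transitivity are exactly the restrictions of tiered constitutions. Let $\tau(k,n)$ be the least size of a forcing set. Theorem~\ref{thm:mossel} says that the full domain, of size $(k!)^n$, is forcing. Our main result replaces it by a set of asymptotically optimal size.

\begin{Theorem} \label{thm:main}
As $n \to \infty$, uniformly for $3 \leq k \leq 2^{2^{\sqrt n/2}}$,
\[
\tau(k,n) = \Big(\frac32 + o(1)\Big) 4^n .
\]
The lower bound $\tau(k,n) \geq \frac32 (1-e^{-n/18})4^n$ holds for all $k \geq 3$ and $n \geq 1$.
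\end{Theorem}

To first order, then, the number of alternatives is irrelevant throughout this range. Note that a single triple of alternatives already has $6^n$ profiles, of which an optimal forcing set displays an exponentially small fraction.

Our second result applies to every $k$. Let $\CA(m,q)$ be the least number of maps from an $m$-set to a $q$-set such that any two distinct points receive any prescribed ordered pair of values under one of the maps. Such a family is a {\em covering array} of strength two.

\begin{Theorem} \label{thm:all}
For all $k \geq 3$ and $n \geq 1$, writing $N = \CA(k-1,2^n)$, we have
\[
2^{n-1}\log_2(k-1) \;\leq\; N \;\leq\; \tau(k,n) \;\leq\; 2N + 168 \cdot 2^n \ln k \;\leq\; 400N .
\]
\end{Theorem}

In particular $\tau(k,n) \geq 2 \cdot 4^n$ when $k > 2^{2^{n+2}}$, so some bound on $k$ is necessary in Theorem~\ref{thm:main}. Gargano, K\"orner and Vaccaro~\cite{GKV} proved that $\CA(m,q) = (q/2+o(1))\log_2 m$ for fixed $q \geq 2$ and $m \to \infty$. Hence $\tau(k,n)$ is within an absolute constant factor of $2^n \log k$ once $k$ is large enough in terms of $n$.

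The second sentence of Theorem~\ref{thm:mossel} needs far fewer profiles than the first. Let $\tauW(k,n)$ be the least size of a set $D$ such that, on every $E \supseteq D$, each constitution satisfying IIA, Transitivity and WNI is a dictator.

\begin{Theorem} \label{thm:wni}
For all $k \geq 3$ and $n \geq 1$ we have $\tauW(k,n) \leq 43 \cdot 2^n$. If $n \geq 2$ then $\tauW(k,n) \geq \frac{k}{k-2}\, 2^n$.
\end{Theorem}

These results relate to earlier work as follows.

\begin{itemize}
\item
The closest results assume Unanimity. Fishburn and Kelly~\cite{FK} call a set of profiles {\em super-Arrovian} if Arrow's theorem holds on all its supersets. They showed that the least size of such a set is $o(4^n)$ for fixed $k$. Dasgupta~\cite{Dasgupta} showed that it is bounded for fixed $n$ and has order $2^n$ for fixed $k$. He also showed that it equals $\lceil 2k/(k-2) \rceil$ for $n=2$ and $(3+o(1))2^n$ for $k=3$. Theorem~\ref{thm:wni} extends his two orders of growth from Unanimity to WNI. Theorems~\ref{thm:main} and~\ref{thm:all} show that both change when WNI is dropped as well. We know of no earlier study of $\tau(k,n)$.

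\item
Theorem~\ref{thm:mossel} has been extended to preferences with ties by Mossel and Tamuz~\cite{MT}, and to other aggregation problems by Filmus~\cite{Filmus}. Both papers impose the axioms on all profiles.

\item
The quantitative theorems of Mossel~\cite{Mossel12} and Keller~\cite{Keller} assume Transitivity on most profiles and conclude that the constitution is close to a tiered one. We assume it on a small, carefully chosen set, and the conclusion is exact.

\item
For one voter, the covers defined in Section~\ref{sec:char} are the completely $3$-scrambling families of permutations, studied by F\"uredi~\cite{Furedi} and Tarui~\cite{Tarui} among others.
\end{itemize}

\subsection{Acknowledgement of Methods}
Lemma~\ref{lem:three} follows the classical route through Wilson's dichotomy between Unanimity and its reverse, neutrality, and the shrinking of winning coalitions~\cite{Wilson,Arrow}, while counting the profiles used. The lower bound in Theorem~\ref{thm:wni} is a simple count, whose factor $k/(k-2)$ is already visible in Dasgupta's results. For one voter, the construction in Section~\ref{sec:arrays} is essentially Tarui's. The first inequality of Theorem~\ref{thm:all} is standard, and we prove it by Hansel's argument~\cite{Hansel}. Lemma~\ref{lem:square} adapts two familiar devices of design theory, hashing columns and placing a small design on each line of a plane; see~\cite{Colbourn} for background. The one substantial external result in our proofs is a matching theorem of Kahn~\cite{Kahn}, stated as Theorem~\ref{thm:kahn}.

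\section{Dictators from Few Profiles}
We begin with Theorem~\ref{thm:wni}, first for three alternatives and then in general. Section~\ref{sec:char} uses the case of three alternatives to reduce the study of $\tau$ to a covering problem. Section~\ref{sec:sharp} solves that problem asymptotically in the range of Theorem~\ref{thm:main}.

\subsection{Preliminaries}
We use the notation of~\cite{Mossel09}. Given a profile, $x^{a>b} \in \{-1,1\}^n$ is the vector whose $i$th entry is $1$ exactly when voter $i$ ranks $a$ above $b$. The vectors of two different pairs can be prescribed independently.

An IIA constitution on $E$ is described by $\pm 1$-valued functions $f^{a>b}$ with $f^{b>a}(x) = -f^{a>b}(-x)$. It ranks $a$ above $b$ when $f^{a>b}(x^{a>b})=1$. These functions are determined on the vectors that occur in $E$, and we may complete them arbitrarily. Thus every IIA constitution on $E$ extends to an IIA constitution on the full domain. The extension is unique if $E$ is {\em rich}, meaning that every vector occurs on every pair in some profile of $E$.

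A triple of vectors $(x,y,z)$ equals $(x^{a>b},x^{b>c},x^{c>a})$ for some profile if and only if there is no $i$ with $x_i=y_i=z_i$. Similarly, an outcome is transitive if and only if there are no distinct $a,b,c$ with
\[
f^{a>b}(x^{a>b}) = f^{b>c}(x^{b>c}) = f^{c>a}(x^{c>a}).
\]

Given a map $H : A' \to A$ and a ranking of $A$, a {\em pullback} of the ranking is any ranking of $A'$ that puts $a$ above $b$ whenever $H(a)$ is strictly above $H(b)$. Profiles are pulled back voter by voter.

\subsection{$n$ Voters, Three Alternatives}

\begin{Lemma} \label{lem:three}
There is a set $D_3$ of at most $14 \cdot 2^n$ profiles on three alternatives with the following property. If a constitution on the full domain satisfies IIA and WNI and is transitive on $D_3$, then it is a dictator.
\end{Lemma}

\begin{proof}
For a set $S$ of voters let $e_S$ be the vector that is $1$ on $S$ and $-1$ elsewhere, and let $\one = (1,\ldots,1)$. Write profiles as triples $(x^{a>b},x^{b>c},x^{c>a})$. The set $D_3$ consists of:
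\begin{enumerate}
\item[(I)] all rearrangements of $(\one,-\one,z)$, for all $z$;
\item[(II)] all rearrangements of $(x,-x,\one)$ and $(x,-x,-\one)$, for all $x$;
\item[(III)] $(e_{S \setminus \{\max S\}},\, e_{\{\max S\}},\, -e_S)$, for $|S| \geq 2$;
\item[(IV)] $(e_{\{i\}},\, e_{\{j\}},\, \one)$, for $i<j$.
\end{enumerate}
All of these are profiles. The four groups have at most $6 \cdot 2^n$, $6 \cdot 2^n$, $2^n$ and $2^n$ members.

Let $(f_1,f_2,f_3) = (f^{a>b},f^{b>c},f^{c>a})$, and let $(p,q,r)$ be any ordering of $1,2,3$. By WNI the function $f_r$ takes both values, so (I) forces $f_p(\one) = -f_q(-\one)$. As this holds for all $p \neq q$, there is a sign $s$ with $f_p(\pm\one) = \pm s$ for all $p$. Reversing all outcomes if necessary, we may assume $s=1$.

Now (II) forces $f_p(x) = -f_q(-x)$ for all $x$ and all $p \neq q$. So the three functions equal a single odd function $f$. Call $S$ {\em winning} if $f(e_S)=1$. Exactly one of each set and its complement is winning, and the empty set is not.

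If $S$ is winning and $|S| \geq 2$, then by (III) one of $S \setminus \{\max S\}$ and $\{\max S\}$ is winning. Hence every winning set contains a winning singleton. By (IV) there is only one winning singleton, say $\{i\}$. So sets omitting $i$ are not winning, their complements are winning, and $f(x)=x_i$.
\end{proof}

\subsection{Any Number of Alternatives}

\begin{proof}[Proof of Theorem~\ref{thm:wni}]
Let $A = \{1,\ldots,k\}$ and $B_j = \{j,j+1,j+2\}$ for $1 \leq j \leq k-2$. The triples $B_j$ with $j$ in a given residue class modulo $3$ are disjoint, so $|D_3|$ profiles suffice to display a copy of $D_3$ on all of them. Let $D$ consist of these profiles for the three classes, together with the $2^n$ profiles in which each voter ranks $1>2>\cdots>k$ or the reverse. Then $|D| \leq 43 \cdot 2^n$.

Let $F$ satisfy IIA, Transitivity and WNI on $E \supseteq D$, and extend it to the full domain. By Lemma~\ref{lem:three} it is a dictator on each $B_j$. Consecutive triples share a pair, so there are a voter $i$ and a sign $s$ with $f^{j>j+1}(x) = s x_i$ for all $j$. For each $x$, one of the last $2^n$ profiles has $x^{a>b}=x$ for all $a<b$. Transitivity at that profile gives $f^{a>b}(x) = s x_i$ for all $a<b$. Thus $F$ is a dictator.

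For the lower bound let $n \geq 2$, and let $D$ be any set as in the definition of $\tauW$. Fix $a<b$ and a vector $x$. Let $F$ follow voter $1$, except that the single value $f^{a>b}(x)$ is reversed. Let $E$ consist of the profiles in which $x^{a>b} \neq x$ or $a,b$ are adjacent in $\sigma(1)$. Then $F$ is transitive on $E$, and $E$ is rich. It follows that on $E$ the constitution $F$ satisfies WNI and is not a dictator. Therefore $D \not\subseteq E$.

So for each of the $\binom k2 2^n$ choices of $a<b$ and $x$, some profile of $D$ has $x^{a>b}=x$ with $a,b$ non-adjacent in $\sigma(1)$. One profile accounts for $\binom{k-1}{2}$ choices, which gives $|D| \geq \frac{k}{k-2}2^n$.
\end{proof}

For completeness we note how Theorem~\ref{thm:mossel} follows. Let $F$ satisfy IIA and Transitivity on the full domain. Write $a \sim b$ if $a=b$ or $f^{a>b}$ is non-constant. If $a \sim b \sim c$ are distinct, then both $a>b>c$ and $c>b>a$ occur as outcomes, so $a \sim c$. Thus $\sim$ is an equivalence relation. If $a \sim a'$ and $b$ is outside their class, then $b$ compares in the same way with both, since otherwise Transitivity would make $f^{a>a'}$ constant. So the classes are ranked in a fixed order. By Theorem~\ref{thm:wni}, $F$ is a dictator on each class of size at least three, and hence $F$ is tiered. The converse is immediate.

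\section{The Characterization on Small Domains} \label{sec:char}

\subsection{Forcing Sets and Covers}
A {\em demand} is a pair of conditions
\begin{equation} \label{eq:demand}
x^{a>b} = x, \qquad x^{c>b} = y,
\end{equation}
where $a,b,c$ are distinct and $x,y \in \{-1,1\}^n$. We call $b$ its {\em center}. Exchanging $(a,x)$ with $(c,y)$ gives the same demand, so there are $3\binom k3 4^n$ demands. A {\em cover} is a set of profiles in which every demand is met by some profile. Covers are rich. Let $\kappa(k,n)$ be the least size of a cover.

\begin{Theorem} \label{thm:criterion}
The following are equivalent for a set $D$ of profiles.
\begin{enumerate}
\item[(a)] $D$ is forcing.
\item[(b)] Every IIA constitution on the full domain that is transitive on $D$ is transitive everywhere.
\item[(c)] $D$ is a cover, and its restriction to each triple of alternatives has the property of $D_3$ in Lemma~\ref{lem:three}.
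\end{enumerate}
\end{Theorem}

\begin{proof}
Assume (c). Let $F$ satisfy IIA on the full domain and be transitive on $D$, and suppose that $F(\sigma)$ has a cycle on $\{a,b,c\}$. Then $F$ is not a dictator on this triple, so by (c) one of its three functions is constant, say $f^{c>a}$. Some $\sigma' \in D$ has the same $x^{a>b}$ and $x^{c>b}$ as $\sigma$. Then $F(\sigma')$ has the same cycle, a contradiction. This proves (b).

Assume (b). A constitution satisfying IIA and Transitivity on $E \supseteq D$ has an IIA extension to the full domain. The extension is transitive by (b), and so it is tiered. This proves (a).

Assume (a), and suppose that no profile of $D$ meets~(\ref{eq:demand}). Define $F$ as follows. It ranks $a$ above $b$ exactly when $x^{a>b}=x$, it ranks $b$ above $c$ exactly when $x^{c>b}=y$, and it always ranks $c$ above $a$. The other alternatives are placed below these three in a fixed order. Then $F$ is transitive exactly on the set $E \supseteq D$ of profiles that do not meet~(\ref{eq:demand}). The set $E$ is rich, because any given pair differs from one of $\{a,b\}$ and $\{c,b\}$, and on that other pair we are free to violate~(\ref{eq:demand}). So $F$ is the only IIA extension of its restriction to $E$. Since $F$ is not tiered, this contradicts (a). Hence $D$ is a cover.

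Finally, take a constitution on a triple $B$ that satisfies IIA and WNI and is transitive on the restriction of $D$. Extend it to $A$ by placing the other alternatives below $B$ in a fixed order. By (a) the result agrees on $D$ with a tiered constitution. As $D$ is rich, the two agree everywhere. By WNI the set $B$ lies in one tier, so the constitution is a dictator on $B$. This proves (c).
\end{proof}

\begin{Proposition} \label{prop:reduce}
$\kappa(k,n) \leq \tau(k,n) \leq \kappa(k,n) + 168 \cdot 2^n \ln k$.
\end{Proposition}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:criterion}. For the second, choose $h = \lfloor 12 \ln k \rfloor$ independent uniform maps from $A$ to a set of three alternatives. Each is injective on a given triple with probability $2/9$. Since $12\ln(9/7)>3$, we have $\binom k3 (7/9)^h < 1$. So the maps can be chosen such that on every triple at least one of them is injective. Add to a smallest cover one pullback of each profile of $D_3$ along each map. The resulting set satisfies (c).
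\end{proof}

\subsection{Covers and Covering Arrays} \label{sec:arrays}
An {\em agenda} $\pi$ is an ordering of $A$. Given signs $\theta : A \to \{-1,1\}$, build a ranking by going through the agenda and putting each $a$ in the highest free position if $\theta(a)=1$, and in the lowest free position otherwise. We call this the {\em $\pi$-extremal} ranking with signs $\theta$.

Given labels $w : A \to \{-1,1\}^n$, let $\sigma[\pi,w]$ be the profile in which voter $i$ has the $\pi$-extremal ranking with signs $a \mapsto w(a)_i$. In this profile $x^{a>b} = w(a)$ whenever $a$ precedes $b$ in $\pi$. Therefore
\begin{equation} \label{eq:cases}
(x^{a>b},x^{c>b}) =
\begin{cases}
(w(a),w(c)) & \text{if $b$ comes after both $a$ and $c$},\\
(w(a),-w(b)) & \text{if their order in $\pi$ is $a,b,c$},\\
(-w(b),w(c)) & \text{if their order in $\pi$ is $c,b,a$}.
\end{cases}
\end{equation}
Call a demand {\em active} for $\pi$ if its center is not the first of its three alternatives. By~(\ref{eq:cases}), an active demand is met by prescribing the labels of its first two alternatives.

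\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix an alternative $b$. The maps $a \mapsto x^{a>b}$ given by the profiles of a cover form a covering array on $A \setminus \{b\}$. So $N \leq \kappa(k,n)$.

Next fix an agenda $\pi$. Let $w$ run over a covering array on its first $k-1$ alternatives; the label of the last one is irrelevant. The profiles $\sigma[\pi,w]$ meet all demands active for $\pi$. Every demand is active for $\pi$ or for its reverse, so
\begin{equation} \label{eq:twice}
\kappa(k,n) \leq 2\,\CA(k-1,2^n).
\end{equation}
Proposition~\ref{prop:reduce} now gives the two middle inequalities.

For the first inequality, take a covering array of $N$ maps on $k-1$ points, and split the $2^n$ values into pairs. Fix one pair $\{\alpha,\beta\}$, and let $d_a$ be the number of maps that send $a$ into it. For each map choose $\alpha$ or $\beta$ uniformly and independently. With probability $2^{-d_a}$, the choice equals the value at $a$ for all those $d_a$ maps. These events are disjoint for different points, since some map sends one point to $\alpha$ and the other to $\beta$. Hence $\sum_a 2^{-d_a} \leq 1$, and by convexity the average of $d_a$ is at least $\log_2(k-1)$. Summing over the $2^{n-1}$ pairs gives $N \geq 2^{n-1}\log_2(k-1)$.

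The last inequality follows from the first, since $\ln k \leq 1.1\log_2(k-1)$ for $k \geq 3$.
\end{proof}

We will also need the crude bound
\begin{equation} \label{eq:crude}
\CA(m,q) \leq q^2 \lceil \log_2 m \rceil \qquad (m \geq 2).
\end{equation}
To obtain it, give the points distinct binary names of length $\lceil \log_2 m \rceil$ and take all maps that depend on a single digit.

\section{The Constant $3/2$} \label{sec:sharp}
We now prove Theorem~\ref{thm:main}. After the lower bound, we construct nearly optimal covers for a fixed number of alternatives. We then show how to square the number of alternatives with only a small loss.

\subsection{The Lower Bound}

\begin{Lemma} \label{lem:lower}
$\kappa(k,n) \geq \frac32(1-e^{-n/18})4^n$.
\end{Lemma}

\begin{proof}
Fix a triple of alternatives. Consider the demands on it whose two vectors differ in more than $n/3$ coordinates. By Hoeffding's inequality there are at least $3(1-e^{-n/18})4^n$ of them. The vectors $x^{a>b}$ and $x^{c>b}$ differ at $i$ exactly when voter $i$ ranks $b$ between $a$ and $c$. So in any profile the Hamming distances for the three centers sum to $n$, and the profile meets at most two of these demands.
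\end{proof}

\subsection{A Fixed Number of Alternatives}
A demand is active for a uniformly random agenda with probability $2/3$, which matches the constant in Lemma~\ref{lem:lower}. To turn this observation into a cover we use the following form of the Frankl--R\"odl--Pippenger theorem.

\begin{Theorem}[Kahn~\cite{Kahn}] \label{thm:kahn}
For every $r \geq 2$ and $\eps>0$ there is $\delta>0$ with the following property. Let $\mu$ be a non-negative weight on the $r$-subsets of a finite set $V$. Suppose that $\sum_{e \ni v}\mu(e) \leq 1$ for all $v \in V$, and that $\sum_{e \ni u,v}\mu(e) \leq \delta$ for all distinct $u,v \in V$. Then there are at least $(1-\eps)\sum_e \mu(e)$ pairwise disjoint sets of positive weight.
\end{Theorem}

In a profile $\sigma[\pi,w]$ many pairs have the same vector, which is an obstacle to the second hypothesis. We remove it by letting a few voters choose uniformly random rankings.

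A {\em marked profile} is a pair $(\pi,\sigma)$ of an agenda and a profile such that $\sigma(1)$ is $\pi$-extremal. It {\em serves} a demand if the demand is active for $\pi$ and is met by $\sigma$.

\begin{Proposition} \label{prop:fixed}
For fixed $k \geq 3$ and $n \to \infty$, there is a family of at most $(3/2+o(1))4^n$ marked profiles that serves every demand.
\end{Proposition}

\begin{proof}
Let $V$ be the set of demands. Every marked profile serves exactly $r = 2\binom k3$ demands, and $|V| = \frac32 r 4^n$.

Let $p=n^{-2/3}$, and choose $\pi$ uniformly. Given $\pi$, the voters choose independently. Voter $1$ takes a $\pi$-extremal ranking with independent uniform signs. Every other voter does the same with probability $1-p$, and takes a uniform ranking with probability $p$. Let $\mathbf e \subseteq V$ be the set of demands served.

Let $v$ be the demand~(\ref{eq:demand}), and suppose it is active for $\pi$. By~(\ref{eq:cases}), a random extremal ranking produces the signs $(x_i,y_i)$ with probability $1/4$. A uniform ranking produces them with probability $(1+x_iy_i/3)/4$. Therefore
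\begin{equation} \label{eq:degree}
\Prob[v \in \mathbf e] = \frac23\, 4^{-n} \Lambda(x,y), \qquad
\Lambda(x,y) = \prod_{i=2}^n \Big(1+\frac{p\,x_iy_i}{3}\Big).
\end{equation}
For uniform $(x,y)$, the function $\Lambda$ has mean $1$ and variance
\[
(1+p^2/9)^{n-1}-1 = O(n^{-1/3}).
\]
Let $\eta = n^{-1/12}$. Call $v$ {\em good} if $|\Lambda(x,y)-1| \leq \eta$ and $x_i=y_i$ for at least $n/3$ indices $i \geq 2$. By Chebyshev's inequality all but $o(|V|)$ demands are good. By~(\ref{eq:degree}), the expected number of good demands in $\mathbf e$ is then $r-o(1)$. Since $|\mathbf e|=r$, with probability $1-o(1)$ all members of $\mathbf e$ are good.

For an $r$-set $e$ of good demands put
\[
\mu(e) = \frac{3 \cdot 4^n}{2(1+\eta)}\,\Prob[\mathbf e = e],
\]
and put $\mu(e)=0$ for all other $r$-sets. Then $\sum_e \mu(e) = (3/2-o(1))4^n$, and~(\ref{eq:degree}) gives $\sum_{e \ni v}\mu(e) \leq 1$. For distinct good demands $u,v$ it also gives
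\[
\sum_{e \ni u,v}\mu(e) \leq \Prob[u \in \mathbf e \mid v \in \mathbf e].
\]

To bound this, let $v$ be the demand~(\ref{eq:demand}). If $u$ concerns the same two pairs of alternatives, then $u$ and $v$ are incompatible. Otherwise $u$ prescribes the vector of a third pair. Condition on $\pi$ and on $v \in \mathbf e$; the voters remain independent. Consider $i \geq 2$ with $x_i=y_i$. The condition on voter $i$ says only that $b$ is above both $a$ and $c$, or that it is below both. This leaves the comparison on every third pair open. So some ranking allowed by $v$ violates $u$. That ranking has probability at least $p/k!$, and conditioning only increases this. Hence
\[
\Prob[u \in \mathbf e \mid v \in \mathbf e] \leq (1-p/k!)^{n/3} = o(1).
\]

Theorem~\ref{thm:kahn} now yields at least $(3/2-o(1))4^n$ marked profiles that serve pairwise disjoint sets of demands. By disjointness there are at most $|V|/r = \frac32 4^n$ of them. They leave $o(4^n)$ demands unserved, and by~(\ref{eq:cases}) each of these can be served by one more marked profile.
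\end{proof}

\subsection{Squaring the Number of Alternatives}
Fix $n_0 \geq 1$. A {\em row} on $A$ over an alphabet $\Sigma$ is a triple $(\pi,\sigma,w)$, where $(\pi,\sigma)$ is a marked profile of $n_0$ voters and $w : A \to \Sigma$. Write $w(ab)$ for the label of whichever of $a,b$ comes first in $\pi$. A family of rows is a {\em scheme} if for all distinct $a,b,c$, all $x,y \in \{-1,1\}^{n_0}$ and all $u,v \in \Sigma$, some row satisfies
\begin{equation} \label{eq:scheme}
x^{a>b}=x, \qquad x^{c>b}=y, \qquad w(ab)=u, \qquad w(cb)=v.
\end{equation}
Define $\rho(k,s)$ so that the least size of a scheme with $|A|=k$ and $|\Sigma|=2^s$ is $\rho(k,s)\,4^{n_0+s}$. A scheme restricts to a scheme on any subset of $A$, so $\rho$ is non-decreasing in $k$.

\begin{Lemma} \label{lem:scheme}
The following hold.
\begin{enumerate}
\item[(a)] $\kappa(k,n_0+s) \leq \rho(k,s)\,4^{n_0+s}$.
\item[(b)] If $M$ marked profiles serve all demands for $k$ alternatives and $n_0$ voters, and $2^s \geq k$, then $\rho(k,s) \leq M/4^{n_0}$.
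\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), take $\Sigma = \{-1,1\}^s$. Given a row, let $\theta$ be signs for the $\pi$-extremal ranking $\sigma(1)$. Append $s$ voters with the profile $\sigma[\pi,\theta w]$. Their vector of comparisons between $a$ and $b$ is $x^{a>b}_1\, w(ab)$, whichever of $a,b$ comes first. So the demand with vectors $(x,x')$ and $(y,y')$, where $x',y' \in \Sigma$, is met by a row satisfying~(\ref{eq:scheme}) with $u = x_1x'$ and $v = y_1y'$.

For (b), let $\Sigma$ be a field and regard $A$ as a subset of it. Combine each marked profile with each of the $4^s$ maps $w(a) = \alpha+\beta a$. For an active demand, $w(ab)$ and $w(cb)$ are the labels of two distinct alternatives. So $\alpha,\beta$ can be chosen to make them $u$ and $v$.
\end{proof}

In the next lemma we place a copy of a small scheme on each line of an affine plane, and hash the alternatives according to the direction of the line. An instance of~(\ref{eq:scheme}) can be missed only if two of its alternatives collide under the hash. In that case the difference of the two alternatives reveals the direction of the line. This allows one small family of rows to repair the collisions in all directions together.

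\begin{Lemma} \label{lem:square}
Let $1 \leq t \leq s$ and $m \geq 2$ be integers, and put $Q=2^t$ and $L = 2mt$. Then
\[
\rho(Q^{2m},s+t) \leq \Big(1+\frac1Q\Big)\rho(Q^m,s) + \frac{4L^3}{Q}.
\]
\end{Lemma}

\begin{proof}
Let $\FF$ be the field with $Q$ elements, and let $\Sigma_0$ be a set of size $2^{s-t}$. Take a smallest scheme on $A=\FF^m$ over $\FF \times \Sigma_0$. We construct a scheme on $A' = (\FF^2)^m$ over $\FF^2 \times \Sigma_0$, with two kinds of rows.

{\em Rows of the first kind.} For each of the $Q^2+Q$ affine lines $\ell \subset \FF^2$, fix a bijection $\iota_\ell : \FF \to \ell$ and a linear map $h_\ell : \FF^2 \to \FF$ whose kernel is the line through $0$ parallel to $\ell$. Let $H_\ell : A' \to A$ apply $h_\ell$ to each of the $m$ coordinates. For each row $(\pi,\sigma,w)$ of the given scheme, form a row $(\pi',\sigma',w')$ as follows.
\begin{itemize}
\item
The agenda $\pi'$ and the rankings $\sigma'(i)$ for $i \geq 2$ are pullbacks of $\pi$ and $\sigma(i)$ along $H_\ell$.
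\item
If $\sigma(1)$ has signs $\theta$, then $\sigma'(1)$ is the $\pi'$-extremal ranking with signs $\theta \circ H_\ell$. This is a pullback of $\sigma(1)$.
\item
The labels are $w' = (\iota_\ell \times \mathrm{id}) \circ w \circ H_\ell$.
\end{itemize}
This gives at most $(1+1/Q)\rho(Q^m,s)\,4^{n_0+s+t}$ rows.

{\em Rows of the second kind.} Note that $|A'|=2^L$. By~(\ref{eq:twice}) and~(\ref{eq:crude}) there is a cover for one voter on $A'$ of size at most $8L$. Regard it as a set $\Pi$ of agendas. Every triple appears in $\Pi$ in all six orders. By~(\ref{eq:crude}) there is also a covering array $G$ of at most $4^{n_0+s-t}L$ maps
\[
g=(g_1,g_2) : A' \to \{-1,1\}^{n_0} \times \Sigma_0 .
\]
For all $\pi \in \Pi$, $g \in G$, $1 \leq j \leq m$, $\xi \in \FF^2$ and $\lambda \in \FF$, take the row
\[
\big(\pi,\ \sigma[\pi,g_1],\ a \mapsto (\xi+\lambda a_j,\, g_2(a))\big).
\]
The number of these rows is at most
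\[
8L \cdot 4^{n_0+s-t}L \cdot mQ^3 \;=\; \frac{8L^2m}{Q}\,4^{n_0+s+t} \;\leq\; \frac{4L^3}{Q}\,4^{n_0+s+t}.
\]

{\em The rows form a scheme.} Consider an instance of~(\ref{eq:scheme}) with $u=(z,u_0)$ and $v=(z',v_0)$. Let $\ell$ be a line containing $z$ and $z'$.

Suppose that $H_\ell$ is injective on $\{a,b,c\}$. The given scheme has a row for the images of $a,b,c$, the vectors $x,y$, and the labels $(\iota_\ell^{-1}(z),u_0)$ and $(\iota_\ell^{-1}(z'),v_0)$. The corresponding row of the first kind satisfies~(\ref{eq:scheme}).

Otherwise $H_\ell$ is constant on one of the pairs $\{a,c\}$, $\{a,b\}$, $\{c,b\}$. Choose $\pi \in \Pi$ that orders the triple as $(a,c,b)$, $(a,b,c)$ or $(c,b,a)$, respectively. Let $d$ be the first of $a,b$ in $\pi$, and let $d'$ be the first of $c,b$. In each case $d \neq d'$ and $H_\ell(d)=H_\ell(d')$. Choose $j$ with $d_j \neq d'_j$. Then $d_j-d'_j$ spans the kernel of $h_\ell$, which contains $z-z'$. So there are $\lambda$ and $\xi$ with
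\[
\xi+\lambda d_j = z, \qquad \xi+\lambda d'_j = z'.
\]
Finally choose $g \in G$ with $g(d) = (\pm x,u_0)$ and $g(d') = (\pm y,v_0)$, where the signs are those required by~(\ref{eq:cases}). This row of the second kind satisfies~(\ref{eq:scheme}).
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Proposition~\ref{prop:reduce} and Lemma~\ref{lem:lower}. In the stated range we have $2^n\ln k \leq 2^{n+\sqrt n/2} = o(4^n)$. So by Proposition~\ref{prop:reduce} it remains to bound $\kappa(k,n)$ from above.

For $j \geq 1$ put
\[
r_j = 2^j+8j+8, \qquad k_j = 2^{r_j}, \qquad \delta_j = 32\, r_j^3\, 16^{-j}.
\]
Apply Lemma~\ref{lem:square} with $t=4j$ and $m = \lfloor r_j/t \rfloor \geq 2$. Here $Q^m \leq k_j$ and $L \leq 2r_j$. Also $L \geq 2(r_j-4j) = r_{j+1}$, so $Q^{2m} \geq k_{j+1}$. By monotonicity of $\rho$, for every $n_0$ and every $s \geq 4j$,
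\begin{equation} \label{eq:step}
1+\rho(k_{j+1},s+4j) \leq (1+\delta_j)\big(1+\rho(k_j,s)\big).
\end{equation}

Let $\eps>0$. Since $\delta_j = O(2^{-j})$, we can fix $j_0$ with $\prod_{j \geq j_0}(1+\delta_j) \leq 1+\eps$. By Proposition~\ref{prop:fixed} and Lemma~\ref{lem:scheme}(b), we can then fix $n_0$ such that $\rho(k_{j_0},s) \leq 3/2+\eps$ for all $s \geq r_{j_0}$.

For large $n$ let $J = \lceil \sqrt n/2 \rceil > j_0$ and
\[
s_0 = n-n_0-\sum_{j=j_0}^{J-1}4j \;\geq\; n-n_0-2J^2 \;=\; \Big(\frac12-o(1)\Big)n.
\]
Thus $s_0 \geq \max(4J,r_{j_0})$ once $n$ is large enough in terms of $\eps$. Starting from $s=s_0$ and applying~(\ref{eq:step}) for $j=j_0,\ldots,J-1$, we obtain
\[
\rho(k_J,n-n_0) \leq (1+\eps)\Big(\frac52+\eps\Big)-1 = \frac32+O(\eps).
\]
Since $k_J \geq 2^{2^{\sqrt n/2}}$, Lemma~\ref{lem:scheme}(a) gives $\kappa(k,n) \leq (3/2+O(\eps))4^n$ for every $k$ in the stated range. As $\eps$ was arbitrary, the theorem follows.
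\end{proof}

\section{Conclusion}
For a fixed number of alternatives, forcing a dictator takes on the order of $2^n$ profiles, whether one assumes Unanimity or only WNI. Forcing the full characterization takes $(3/2+o(1))4^n$ profiles. The proof of Theorem~\ref{thm:criterion} locates the difference: without WNI one must exclude constitutions that are constant except at two values of their pairwise functions. By the same theorem, $\tau(k,n)$ is also the length of the shortest fixed list of profiles that tests every IIA constitution for Transitivity without error.

We leave two questions. The first is how far the formula of Theorem~\ref{thm:main} extends. We proved it for $\log_2\log_2 k \leq \sqrt n/2$, and it fails for $\log_2\log_2 k > n+2$. The second is whether $\tauW(k,n)/2^n$ converges for fixed $k$, and in particular whether for $k=3$ it tends to the constant $3$ that Dasgupta found under Unanimity.

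\end{document}
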